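\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bone}{\boldsymbol{1}}
\newcommand{\setU}{\mathcal{U}}
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}

\title{A Short Exactness Proof for a Densest $k$-Subgraph Relaxation via Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Densest $k$-Subgraph (D$k$S) problem asks for $k$ vertices of a graph that span as many edges as possible. Liu, Liu, Ma, and Konar recently relaxed D$k$S to a penalized problem on the hypercube. Their main theorem states that the two problems have the same global and local optima when the penalty parameter exceeds $2\sqrt{n}\|\bA\|_2$, where $\bA$ is the $n\times n$ adjacency matrix. We derive this theorem from one elementary inequality: the penalized objective decreases when a point moves toward the indicator vector of its $k$ largest entries. The proof uses no theorem on error bounds or exact penalization. It also lowers the threshold to twice the maximum degree, which is best possible on every regular graph.
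\end{abstract}

\section{Introduction}

Finding a tightly connected group of vertices is a basic task in graph mining; see \citet{lanciano2024} for formulations and applications. When the size of the group is prescribed, the task becomes the NP-hard Densest $k$-Subgraph (D$k$S) problem \citep{feige2001}. One practical approach lets the binary variables take continuous values and adds a penalty that pushes them back to the feasible set. One must then show that the optima have not changed.

\citet{liu2026} proposed such a relaxation on the hypercube, with a penalty built from the sum of the $k$ largest entries. Their main result, Proposition~1 of that paper, is that a sufficiently large penalty preserves both the global and the local optima. This paper gives a simpler proof.

\medskip
\noindent\textbf{Contributions:}

\noindent$\bullet$ We obtain the global equivalence and both directions of the local equivalence from a single inequality. The whole proof consists of the estimates \eqref{eq:lip} and \eqref{eq:deg}, Lemma~\ref{lem:round}, and Part~A of the appendix. It covers arbitrary Lipschitz objectives and the bipartite variant of D$k$S.

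\noindent$\bullet$ The proof needs only $\lambda>2\Delta$, where $\lambda$ is the penalty parameter and $\Delta$ is the maximum degree. On regular graphs this improves the earlier threshold by a factor of $\sqrt n$, and we show that it cannot be lowered further.

\noindent$\bullet$ As a by-product, we shorten the derivation of the proximal operator of the penalty to a few lines.

\medskip
\noindent\textbf{Notation:}
We write $\bone$ for the all-one vector, $\|\bx\|_p$ for the $\ell_p$ norm of a vector, and $\|\bA\|_2$ for the spectral norm of a matrix. The sum of the $k$ largest entries of $\bx$ is $S_k(\bx)$. The point of $[0,1]$ nearest to a real number $a$ is $[a]_0^1$.

\section{Related Work}

Earlier exact relaxations of D$k$S use a quadratic penalty on the convex hull of the feasible set \citep{liu2024,lu2025}. Their local optima are studied by \citet[Section~5]{liu2024} and \citet{lu2026}. For binary optimization, \citet{yuan2017} give a bilinear penalty that preserves local and global minima. These results concern penalties different from the one treated here.

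A second line of work supplies the ideas behind our argument. Comparing a point with its nearest feasible point is the basis of the exact penalty principle of \citet[Proposition~2.4.3]{clarke1983}. Excluding infeasible local minima by finding a direction in which the penalty falls at a fixed rate is also an established technique; see \citet{demyanov1998} and \citet[Section~4]{dolgopolik2016}. For the trimmed $\ell_1$ penalty of sparse optimization \citep{bertsimas2017,gotoh2018}, \citet[Lemma~6]{yagishita2022} find such a direction by fixing an index set that attains the penalty and shrinking those entries. The proximal operator of that penalty is likewise known to reduce to sorting.

The closest work is \citet{liu2026} itself. The proof of their Lemma~2 computes that their penalty is, up to a constant, the $\ell_1$ distance to the nearest feasible point. That lemma records only the resulting upper bound on the Euclidean distance. Our observation is that the same computation, applied along the segment to that feasible point, proves the entire theorem.

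\section{Background and Preliminaries}

Let $\bA$ be the adjacency matrix of a simple undirected graph with $n$ vertices and maximum degree $\Delta$, and let $1\le k<n$. With $f(\bx)=-\bx^\top\bA\bx$, the D$k$S problem is
\begin{equation}\label{eq:dks}
\min_{\bx\in\setU_k^n} f(\bx),
\qquad
\setU_k^n:=\{\bx\in\{0,1\}^n\mid \bone^\top\bx=k\}.
\end{equation}
For $\lambda>0$, the relaxation of \citet{liu2026} is
\begin{equation}\label{eq:pen}
\min_{\bx\in[0,1]^n} F_\lambda(\bx):=f(\bx)+\lambda h(\bx),
\qquad
h(\bx):=\bone^\top\bx-2S_k(\bx).
\end{equation}
As in that paper, a local minimizer of a problem is a point of its constraint set that is optimal among all points of that set within some positive Euclidean distance. We reserve the word \emph{feasible} for points of $\setU_k^n$.

The existing proof that \eqref{eq:dks} and \eqref{eq:pen} are equivalent has two drawbacks.

\textbf{(D1):} It combines four separate arguments. An error bound is proved first. A general penalization theorem then gives the global equivalence, and a second one handles the feasible local minimizers \citep[Propositions~9.1.1 and~9.1.2]{cui2021}. Neither excludes infeasible local minimizers, so a perturbation argument is added.

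\textbf{(D2):} The perturbation argument needs one more case. In Part~A of the arXiv version, it lowers the $(k+1)$th largest entry of an infeasible point, which is asserted to be positive. That entry can be zero, as it is for $\by/2$ with $\by\in\setU_k^n$. The omission can be repaired by a second perturbation that raises the $k$th largest entry.

\section{Proposed Approach}

We use one property of $f$, namely that for some $K\ge0$,
\begin{equation}\label{eq:lip}
|f(\bx')-f(\bx)|\le K\|\bx'-\bx\|_1
\qquad\text{for all }\bx,\bx'\in[0,1]^n.
\end{equation}
For D$k$S this holds with $K=2\Delta$, because $f(\bx')-f(\bx)=-(\bx'-\bx)^\top\bA(\bx'+\bx)$ and every entry of $\bA(\bx'+\bx)$ lies in $[0,2\Delta]$. Note also that
\begin{equation}\label{eq:deg}
\Delta=\|\bA\bone\|_\infty\le\|\bA\bone\|_2\le\sqrt n\,\|\bA\|_2 .
\end{equation}

\begin{Definition}
\textbf{(Rounding)} A rounding of $\bx\in[0,1]^n$ is a vector $\by\in\setU_k^n$ whose ones mark $k$ largest entries of $\bx$, with ties broken arbitrarily. Equivalently, $\by^\top\bx=S_k(\bx)$.
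\end{Definition}

\begin{Lemma}\label{lem:round}
Suppose that $f$ satisfies \eqref{eq:lip}. If $\by$ is a rounding of $\bx\in[0,1]^n$, then for all $t\in[0,1]$,
\begin{equation}\label{eq:key}
F_\lambda\big(\bx+t(\by-\bx)\big)\le F_\lambda(\bx)-t(\lambda-K)\|\by-\bx\|_1 .
\end{equation}
\end{Lemma}

{\em Proof of Lemma~\ref{lem:round}:}
Put $\bx'=\bx+t(\by-\bx)\in[0,1]^n$. Since $S_k(\bx')\ge\by^\top\bx'$ and $S_k(\bx)=\by^\top\bx$,
\begin{equation}\label{eq:h}
h(\bx')-h(\bx)\le t\,(\bone-2\by)^\top(\by-\bx)=-t\|\by-\bx\|_1 .
\end{equation}
The equality holds because $(1-2y_i)(y_i-x_i)=-|y_i-x_i|$ for $y_i\in\{0,1\}$ and $x_i\in[0,1]$. By \eqref{eq:lip}, $f(\bx')-f(\bx)\le tK\|\by-\bx\|_1$. Adding $\lambda$ times \eqref{eq:h} gives \eqref{eq:key}.
\eop

The main theorem follows by taking $t=1$ and $t$ close to $0$ in \eqref{eq:key}.

\begin{Proposition}\label{prop:exact}
If $f$ satisfies \eqref{eq:lip} and $\lambda>K$, then problems \eqref{eq:dks} and \eqref{eq:pen} have the same \textbf{global} minimizers and the same \textbf{local} minimizers. For D$k$S this holds for every $\lambda>2\Delta$, and hence, by \eqref{eq:deg}, for every $\lambda>2\sqrt n\|\bA\|_2$.
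\end{Proposition}

The proof is in Part~A of the appendix. The last assertion is Proposition~1 of \citet{liu2026}. Their extension to objectives that are $K$-Lipschitz in the Euclidean norm is included, with the same condition $\lambda>K$, since $\|\cdot\|_2\le\|\cdot\|_1$. As $\setU_k^n$ is finite, all of its points are local minimizers of \eqref{eq:dks}. Local equivalence therefore guarantees that a local minimizer of \eqref{eq:pen} selects $k$ vertices, but says nothing about their density.

The rest of this section gives complements that are not needed for Proposition~\ref{prop:exact}.

\medskip
\noindent\textbf{Tightness of the Threshold:}
On a regular graph $\|\bA\|_2=\Delta$, so the two thresholds above differ by a factor of $\sqrt n$. Below the smaller one, local equivalence fails.

\begin{Proposition}\label{prop:tight}
Consider D$k$S on a $\Delta$-regular graph. If $0<\lambda<2\Delta$, then the infeasible point $\bone$ is a local minimizer of \eqref{eq:pen}.
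\end{Proposition}

The proof is in Part~B of the appendix.

\medskip
\noindent\textbf{The Proximal Operator:}
The bound $S_k(\bx)\ge\by^\top\bx$ used in Lemma~\ref{lem:round} also yields the formula on which the algorithm of \citet{liu2026} rests.

\begin{Proposition}\label{prop:prox}
\textbf{\citep[Proposition~2]{liu2026}} Let $\mu>0$ and let $\bz\in\mathbb{R}^n$ satisfy $z_1\ge\dots\ge z_n$. Define $x_i^*=[z_i+\mu]_0^1$ for $i\le k$ and $x_i^*=[z_i-\mu]_0^1$ for $i>k$. Then $\bx^*$ minimizes
$P(\bx):=\frac12\|\bx-\bz\|_2^2+\mu h(\bx)$ over $[0,1]^n$.
\end{Proposition}

The original proof examines a five-piece auxiliary function in two ranges of $\mu$. Part~C of the appendix replaces this with one chain of inequalities.

\medskip
\noindent\textbf{Adaptation to Bipartite Graphs:}
In the bipartite variant, $\bx=(\bu,\bv)$ ranges over $\setU_{k_1}^{n_1}\times\setU_{k_2}^{n_2}$ and the objective is $-\bu^\top\bB\bv$, where $\bB$ is the biadjacency matrix. The penalty is the sum of the penalties of the two blocks. The objective equals $-\frac12\bx^\top\bA\bx$, so \eqref{eq:lip} holds with $K=\Delta$. Rounding each block separately and summing \eqref{eq:h} over the blocks gives \eqref{eq:key} again. Part~A then applies to the product set with $k=k_1+k_2$, and both equivalences hold for every $\lambda>\Delta$.

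\section{Conclusion}

When a point moves toward its rounding, the penalty falls by at least the $\ell_1$ distance traveled, while the D$k$S objective changes by at most $2\Delta$ times that distance. This comparison alone proves that the hypercube relaxation preserves global and local optima for $\lambda>2\Delta$.

\begin{thebibliography}{99}

\bibitem[Bertsimas et~al.(2017)]{bertsimas2017}
Bertsimas, D.; Copenhaver, M.~S.; and Mazumder, R. 2017.
The trimmed Lasso: Sparsity and robustness. arXiv:1708.04527.

\bibitem[Clarke(1983)]{clarke1983}
Clarke, F.~H. 1983. \emph{Optimization and Nonsmooth Analysis}. Wiley.

\bibitem[Cui and Pang(2021)]{cui2021}
Cui, Y.; and Pang, J.-S. 2021. \emph{Modern Nonconvex Nondifferentiable Optimization}. SIAM.

\bibitem[Demyanov et~al.(1998)]{demyanov1998}
Demyanov, V.~F.; Di~Pillo, G.; and Facchinei, F. 1998.
Exact penalization via Dini and Hadamard conditional derivatives.
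\emph{Optimization Methods and Software}, 9: 19--36.

\bibitem[Dolgopolik(2016)]{dolgopolik2016}
Dolgopolik, M.~V. 2016. A unifying theory of exactness of linear penalty functions.
\emph{Optimization}, 65(6): 1167--1202. arXiv:1802.00404.

\bibitem[Feige et~al.(2001)]{feige2001}
Feige, U.; Peleg, D.; and Kortsarz, G. 2001. The dense $k$-subgraph problem.
\emph{Algorithmica}, 29(3): 410--421.

\bibitem[Gotoh et~al.(2018)]{gotoh2018}
Gotoh, J.; Takeda, A.; and Tono, K. 2018.
DC formulations and algorithms for sparse optimization problems.
\emph{Mathematical Programming}, 169: 141--176.

\bibitem[Lanciano et~al.(2024)]{lanciano2024}
Lanciano, T.; Miyauchi, A.; Fazzone, A.; and Bonchi, F. 2024.
A survey on the densest subgraph problem and its variants.
\emph{ACM Computing Surveys}, 56(8): 1--40.

\bibitem[Liu et~al.(2024)]{liu2024}
Liu, J.; Liu, Y.; Ma, W.-K.; Shao, M.; and So, A.~M.-C. 2024.
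Extreme point pursuit---Part~I: A framework for constant modulus optimization.
\emph{IEEE Transactions on Signal Processing}. arXiv:2403.06506.

\bibitem[Liu et~al.(2026)]{liu2026}
Liu, Y.; Liu, J.; Ma, W.-K.; and Konar, A. 2026.
A scalable and exact relaxation for densest $k$-subgraph via error bounds.
In \emph{Proceedings of the AAAI Conference on Artificial Intelligence}, 40(18). arXiv:2511.11451.

\bibitem[Lu et~al.(2025)]{lu2025}
Lu, Q.; Sidiropoulos, N.~D.; and Konar, A. 2025.
Densest $k$-subgraph mining via a provably tight relaxation.
In \emph{Proceedings of the AAAI Conference on Artificial Intelligence}, 39: 12291--12299.

\bibitem[Lu et~al.(2026)]{lu2026}
Lu, Q.; Sidiropoulos, N.~D.; and Konar, A. 2026.
On densest $k$-subgraph mining and diagonal loading: Optimization landscape and finite-step exact convergence analysis.
In \emph{International Conference on Machine Learning}. arXiv:2410.07388.

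\bibitem[Yagishita and Gotoh(2022)]{yagishita2022}
Yagishita, S.; and Gotoh, J. 2022.
Exact penalization at d-stationary points of cardinality- or rank-constrained problem. arXiv:2209.02315.

\bibitem[Yuan and Ghanem(2017)]{yuan2017}
Yuan, G.; and Ghanem, B. 2017.
An exact penalty method for binary optimization based on MPEC formulation.
In \emph{Proceedings of the AAAI Conference on Artificial Intelligence}, 31.

\end{thebibliography}

\appendix

\section{A: Proof of Proposition~\ref{prop:exact}}

Let $\bx\in[0,1]^n$ be infeasible and let $\by$ be a rounding of $\bx$, so that $\by\ne\bx$. By \eqref{eq:key}, $F_\lambda(\bx+t(\by-\bx))<F_\lambda(\bx)$ for every $t\in(0,1]$. Small values of $t$ show that $\bx$ is not a local minimizer of \eqref{eq:pen}. The value $t=1$ shows that $\bx$ is strictly worse than a feasible point. Since $F_\lambda=f-\lambda k$ on $\setU_k^n$, the two problems have the same global minimizers.

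Now let $\by\in\setU_k^n$. Every $\bx\in[0,1]^n$ with $\|\bx-\by\|_\infty<1/2$ has $\by$ as its rounding, so \eqref{eq:key} with $t=1$ gives $F_\lambda(\by)\le F_\lambda(\bx)$. Hence the local minimizers of \eqref{eq:pen} are exactly the points of $\setU_k^n$. These are also the local minimizers of \eqref{eq:dks}, because $\setU_k^n$ is finite.
\eop

\section{B: Proof of Proposition~\ref{prop:tight}}

Write $\bx=\bone-\bd$ with $\bd\in[0,1]^n$. From $\bA\bone=\Delta\bone$ and $\bd^\top\bA\bd\le\Delta\|\bd\|_\infty\|\bd\|_1$ we get
\[
f(\bx)-f(\bone)=2\Delta\|\bd\|_1-\bd^\top\bA\bd\ge\big(2\Delta-\Delta\|\bd\|_\infty\big)\|\bd\|_1 .
\]
From $S_k(\bx)\le S_k(\bone)$ we get $h(\bx)-h(\bone)\ge-\|\bd\|_1$. Therefore
\[
F_\lambda(\bx)-F_\lambda(\bone)\ge\big(2\Delta-\lambda-\Delta\|\bd\|_\infty\big)\|\bd\|_1 ,
\]
which is nonnegative whenever $\|\bd\|_\infty\le(2\Delta-\lambda)/\Delta$.
\eop

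\section{C: Proof of Proposition~\ref{prop:prox}}

Let $\by\in\setU_k^n$ have its ones in the first $k$ positions, and put
\[
Q(\bx):=\tfrac12\|\bx-\bz\|_2^2+\mu(\bone-2\by)^\top\bx
=\tfrac12\|\bx-\bz-\mu(2\by-\bone)\|_2^2+\text{const}.
\]
The second expression shows that $\bx^*$ minimizes $Q$ over $[0,1]^n$. Since $S_k(\bx)\ge\by^\top\bx$, we have $P\le Q$, with equality at vectors whose entries are nonincreasing.

Given $\bx\in[0,1]^n$, let $\bx^\downarrow$ be $\bx$ sorted in nonincreasing order. Swapping entries $x_i<x_j$ with $i<j$ leaves $h(\bx)$ and $\|\bx\|_2$ unchanged and adds $(z_i-z_j)(x_j-x_i)\ge0$ to $\bz^\top\bx$. Sorting therefore does not increase $P$, and
\[
P(\bx^*)\le Q(\bx^*)\le Q(\bx^\downarrow)=P(\bx^\downarrow)\le P(\bx).
\]
Thus $\bx^*$ minimizes $P$ over $[0,1]^n$.
\eop

\end{document}
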